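# The Optimal Nominal Inertia Matrix for the Robust Position Control of Robot Manipulators via Disturbance Observer

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper determines the exact trade-off between robustness and noise sensitivity in the inner loop of acceleration-based robot control. The trade-off is measured by the product $J$ of the disturbance and noise $L_2$ gains of the nonlinear error dynamics, in kinetic energy norms and over all motions, without a speed limit. A holonomy condition is assumed, which almost every serial arm with two or more revolute joints satisfies. It is proved that the first-order Disturbance Observer (DOb), with an optimal constant nominal inertia matrix, minimizes $J$ among linear time-invariant controllers of any order. For planar arms, this matrix is computed from three matrix inequalities, and the DOb is also optimal among nonlinear and adaptive controllers that act continuously on the measured velocity error alone. For the uniform $n$-link pendulum, the optimum is $\cot^2(\pi/4n)$, whereas every decentralized linear controller has $J\ge(4n^4+1)/5$. Slender direct-drive planar arms are also analyzed at rest. There, the same matrix gives the best linear trade-off up to an absolute constant and exactly the best sampled-data convergence rate.

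## I. INTRODUCTION

A robot controller must reject loads and model errors without turning sensor noise into torque. Acceleration-based control (ABC) assigns this task to an inner loop, in which a DOb makes the robot imitate a constant nominal inertia matrix $M_n$ [1]–[3]. Since the true inertia $M(q)$ changes with posture, the choice of $M_n$ limits what the loop can achieve.

Sariyildiz, Sekiguchi, Nozaki, Ugurlu and Ohnishi [1] studied the nonlinear error dynamics of ABC and recommended $M_n\ge M(q)$. In their experiments, non-diagonal terms of $M_n$ improved robustness at no visible cost in noise. They left open the design of a nominal inertia matrix that optimizes this trade-off.

Related work gives bandwidth constraints for a single servo axis [3], robust performance for sufficiently fast observers [4], and optimal tuning of single-input observers of prescribed structure [5], [6]. The poor conditioning of the inertia matrix of long chains is also well documented [7]. These studies do not identify the best $M_n$ for a coupled arm, or decide whether a different controller could do better than the DOb.

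This paper answers both questions for the index $J$ described above. *Theorem 1* is the main result. Under the holonomy condition, every linear time-invariant (LTI) controller with finite $J$ contains a nominal inertia matrix, obtained from its static gain, and the first-order DOb built on that matrix has no larger $J$. The theorem also gives the exact infimum over nonlinear controllers that do not use the posture. *Theorem 2* shows that the two optima coincide for planar arms and computes the optimal matrix.

The lower bounds of *Theorem 1* use arbitrarily fast motions. *Theorems 3* and *4* therefore treat the opposite extreme of a robot at rest, for LTI controllers. Their bounds match for slender direct-drive planar arms and some other arms listed in Section V. *Theorem 5* verifies semiglobal ultimate boundedness of the complete nonlinear loop.

Several ingredients are known. The geometric reading of the error dynamics is standard [8]. Without rotor inertias, *Theorem 2* is an optimal diagonal scaling problem, and its sign-change argument follows Forsythe and Straus [9] and Bauer [10]. Its rank reduction resembles exact semidefinite relaxation on trees [11]. *Theorem 4* uses Tannenbaum's gain-margin method [12], whose scalar rate formula is familiar from optimization [13], [14]. The contribution there is its sharpness over all multivariable controllers on the postures of one arm.

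Section II collects the properties of the model. Section III defines the controllers and the trade-off. Section IV contains the theorems, Section V gives design examples, and Section VI concludes.

## II. PRELIMINARIES

Consider a serial arm with $n\ge2$ revolute joints,

$$M(q)\ddot q+C(q,\dot q)\dot q=\tau-\tau^{d},\tag{1}$$

where $C$ is formed from the Christoffel symbols and $\tau^d$ collects gravity, friction and load. Velocities and torques are measured by

$$|x|_q^2=x^TM(q)x,\qquad |f|_{q,*}^2=f^TM(q)^{-1}f.$$

*Property 1:* $M(q)$ is smooth, periodic and positive definite, and $\|C(q,\dot q)\|\le\beta_C\|\dot q\|$.

*Property 2:* $\dot M-2C$ is skew symmetric. The equation $M\dot v+Cv=0$ is parallel transport along $q(t)$. It preserves $|v|_q$ and does not depend on the speed at which the path is traversed [8].

Let $\mathcal M$ be the set of all $M(q)$. For a symmetric $A>0$, let $\kappa(A)$ be the least $\kappa$ such that

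$$cA/\kappa\le M\le cA\quad\text{for some }c>0\text{ and all }M\in\mathcal M.\tag{2}$$

Define

$$\kappa^*=\min_{A>0}\kappa(A),\qquad \kappa_0=\max_{r,p,p'}\frac{|r|_p^2}{|r|_{p'}^2},\qquad \kappa_\pm=\max_{r,p,p',\Sigma}\frac{|r|_p^2}{|\Sigma r|_{p'}^2}.$$

Here $r\ne0$, the postures $p,p'$ are arbitrary, and $\Sigma$ is diagonal with entries $\pm1$. Let $\kappa_1$ be the largest eigenvalue of $M^{-1}M'$ over all pairs whose connecting line segment lies in $\mathcal M$.

*Property 3:* $\kappa_1\le\kappa_0\le\kappa^*\le n\kappa_0$.

Only the last inequality needs comment. By John's theorem [15], the norm $\|x\|=\max_p|x|_p$ satisfies $\|x\|^2\le x^TAx\le n\|x\|^2$ for some $A>0$. This matrix has $\kappa(A)\le n\kappa_0$.

For a *planar arm*, let $\theta=Lq$ be the absolute link angles, where $L$ is the lower triangular matrix of ones, and let $x=\dot\theta$. Link $k$ has length $l_k>0$, mass $m_k>0$, mass center $c_k\in\mathbb C$ in its own frame, and centroidal inertia $I_k\ge0$. Joint $k$ has rotor inertia $R_k\ge0$. Put $\zeta_k=e^{j\theta_k}x_k$, $\eta_0=0$ and $\eta_k=\eta_{k-1}+l_k\zeta_k$. Twice the kinetic energy is $E(\zeta)+x^TRx$, where

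$$E(\zeta)=\zeta^*H\zeta=\sum_k\left(m_k|\eta_{k-1}+c_k\zeta_k|^2+I_k|\zeta_k|^2\right),\qquad x^TRx=\sum_kR_k(x_k-x_{k-1})^2,\tag{3}$$

and $x_0=0$. If all $c_k$ are real and positive, then all entries of $H$ are positive.

The holonomy condition is the following.

**(H)** At one posture, and hence at every posture, parallel transport around closed paths can turn any vector into any other vector of equal norm.

*Property 4:* (H) holds for every planar arm with real positive $c_k$. It also holds for all spatial arms outside a set of link parameters of measure zero.

*Proof:* The holonomy Lie algebra contains all curvature endomorphisms [16]. If the curvature operator is nonsingular at one posture, the holonomy group is therefore $SO(n)$, and (H) holds.

For the stated planar arms, the metric is $G_{ik}=H_{ik}\cos(\theta_i-\theta_k)+R_{ik}$. Its first derivatives vanish at $\theta=0$, so the curvature tensor there is

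$$\tfrac12\left(\partial_b\partial_cG_{ad}+\partial_a\partial_dG_{bc}-\partial_a\partial_cG_{bd}-\partial_b\partial_dG_{ac}\right).$$

As a form on bivectors, this is diagonal with entries $H_{ik}>0$, $i<k$.

For spatial arms, the determinant of the curvature operator at $q=0$ is analytic in the Denavit–Hartenberg and inertial parameters. These range over a connected open set that contains planar arms of the above kind. The determinant is not identically zero, so it vanishes only on a null set. Q.E.D.

## III. ROBUST POSITION CONTROL VIA DOB

### A. Acceleration-based Controller

Let $e=q-q^{ref}$ and $\dot q^{des}=\dot q^{ref}-K_De-K_P\int e\,dt$, with positive diagonal gains. ABC applies $\tau=M_n\ddot q^{des}+u$, where $u$ is the output of the inner loop. As in [1], the dynamic error $v=\dot q-\dot q^{des}$ obeys

$$M(q)\dot v+C(q,\dot q)v=u-\psi,\tag{4}$$

where $\psi=(M-M_n)\ddot q^{des}+C\dot q^{des}+\tau^d$.

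The inner loop measures $y=v+w$, where $w$ is noise. The first-order DOb of bandwidth $g$ is

$$u=-gM_ny.\tag{5}$$

Only the product $gM_n$ enters Eq. (5). Hence $M_n$, which is symmetric and positive definite, is normalized from now on by

$$M_n/\kappa\le M(q)\le M_n,\qquad\kappa=\kappa(M_n).\tag{6}$$

A second-order DOb will also be used. With $\varepsilon=\kappa^{-1/2}$, it is

$$u=-g\,\frac{\varepsilon s+g}{s+g}\,M_ny.\tag{7}$$

Its low-pass filter is $Q(s)=g(\varepsilon s+g)/(s^2+(1+\varepsilon)gs+g^2)$.

### B. Robustness and Noise Sensitivity

A *controller* is a causal map $u=\mathcal Ky$ from continuous signals to locally square integrable signals, with the following continuity property. If $y_m$ is uniformly bounded and converges to $y$ in $L_2(0,t_f)$, then $\mathcal Ky_m\to\mathcal Ky$ in $L_2(0,t_f)$.

This class contains the *LTI controllers* $u=-K(s)y$, with $K$ proper and real rational. By Gronwall's inequality, it also contains locally Lipschitz state-space laws without finite escape time, including adaptive-gain laws of that kind. A controller has no separate access to $q$.

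Let $D$ and $N$ be the least constants such that

$$\int_0^{t_f}|v|_q^2\le D^2\int_0^{t_f}|\psi|_{q,*}^2\quad\text{if }w=0,\qquad\int_0^{t_f}|u|_{q,*}^2\le N^2\int_0^{t_f}|w|_q^2\quad\text{if }\psi=0.\tag{8}$$

These inequalities must hold for all $t_f$, all smooth motions $q(t)$, all $\psi\in L_2$ or continuous $w$, and all solutions of Eq. (4) with $v(0)=0$. Treating $q$ and $\psi$ as free inputs is consistent with Eq. (1), since any such solution is produced by some reference and some load.

The *trade-off index* is $J=DN$, with $J=\infty$ if either gain is infinite. It is dimensionless and unchanged by a change of time scale.

## IV. OPTIMALITY ANALYSIS OF THE ABC SYSTEM

### A. Arbitrary Motions

**Theorem 1:** Let (H) hold.

(a) The DOb (5) has $D=1/g$ and $N=g\kappa(M_n)$, so $J=\kappa(M_n)$.

(b) If an LTI controller has $J<\infty$, then $K$ is stable and one of the matrices $\pm(K(0)+K(0)^T)$ is positive definite. This matrix $A$ satisfies $J\ge\kappa(A)$. Hence the minimum of $J$ over all LTI controllers is $\kappa^*$, and the DOb (5) attains it.

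(c) The infimum of $J$ over all controllers is $\kappa_0$.

(d) Every decentralized odd controller, i.e., $u_i=\mathcal K_iy_i$ with $\mathcal K_i(-y_i)=-\mathcal K_iy_i$, has $J\ge\kappa_\pm$.

The lower bounds rest on the fact that short excursions of the arm can redirect $v$ without changing its energy.

**Lemma 1:** Let (H) hold, and fix a posture $p$ and $f\in L_2(0,t_f)$. There are smooth motions $q_m$, equal to $p$ outside sets whose measure tends to zero, for which the solutions of $M\dot v_m+Cv_m=f$, $v_m(0)=0$, are uniformly bounded and:

(i) $v_m\to0$ in $L_2$.

If $r\neq 0$ and $r^Tf(t)=|r|_p^2$ almost everywhere, the motions can instead be chosen so that:

(ii) $v_m\to tr$ in $L_2$.

*Proof:* Divide $[0,t_f]$ into $m$ equal intervals with nodes $t_i$. Put $b_i=M(p)^{-1}\int_{t_i}^{t_{i+1}}f$. By the Cauchy–Schwarz inequality,

$$\sum_i|b_i|_p^2\le\frac{t_f}{m}\int_0^{t_f}|f|_{p,*}^2\to0.\tag{9}$$

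Suppose first that the arm stays at $p$ and that $v$ may be turned instantaneously at each node, keeping its norm.

For (i), turn $v$ orthogonal to $b_i$ at $t_i$, in the inner product of $M(p)$. Then $|v(t_i)|_p^2\le\sum_k|b_k|_p^2$.

For (ii), scale so that $|r|_p=1$, and turn $v$ into the direction of $r$. Write $v(t_i)=(t_i+\delta_i)r$, with $\delta_0=0$. The component of $b_i$ along $r$ is $t_{i+1}-t_i$. If $b_i^\perp$ is the remainder, then

$$(t_{i+1}+\delta_{i+1})^2=(t_{i+1}+\delta_i)^2+|b_i^\perp|_p^2.$$

Thus $\delta_{i+1}\ge\delta_i\ge0$ and $\delta_{i+1}^2\le\delta_i^2+|b_i|_p^2$.

In both cases, Eq. (9) gives convergence at the nodes. It is uniform in $t$, because the integrals of $|f|$ over the intervals tend to zero uniformly.

Now replace each turn by a closed path given by (H), traversed smoothly during $[t_i,t_i+\sigma]$. Transport is an isometry. Outside these short intervals, the solution therefore differs from the ideal one by at most a constant times the integral of $|f|$ over them. Choose $\sigma$ so that this error and $m\sigma$ tend to zero. Finally, $|v_m|_q\le\int|f|_{q,*}$ gives the uniform bound. Q.E.D.

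*Proof of Theorem 1:* *Step 1: upper bounds.* Let $\|\cdot\|$ be a norm, smooth away from zero, such that $|x|_q^2\le\|x\|^2\le\kappa|x|_q^2$ for all $q$. Take $u=-g\nabla\frac12\|y\|^2$. Then

$$y^Tu=-g\|y\|^2,\qquad |x^Tu|\le g\|x\|\|y\|\quad\text{for all }x.$$

By *Property 2*, $\int_0^{t_f}v^T(u-\psi)=\frac12|v(t_f)|_q^2\ge0$.

If $w=0$, this gives $g\int|v|_q^2\le\int|v|_q|\psi|_{q,*}$. Hence $D\le1/g$.

If $\psi=0$, it gives $\int\|y\|^2\le\int\|w\|\|y\|$, and so $\int\|y\|^2\le\kappa\int|w|_q^2$. Since $|u|_{q,*}\le g\sqrt\kappa\|y\|$, it follows that $N\le g\kappa$.

The choice $\|x\|^2=x^TM_nx$ is the DOb (5). Smooth approximations of the norm $\max_p|x|_p$ give values of $\kappa$ arbitrarily close to $\kappa_0$.

*Step 2: the noise bound.* Let $\mathcal K$ have $J<\infty$, and fix $p$ and a continuous $y$. Apply *Lemma 1*(i) with $f=\mathcal Ky$, and put $w_m=y-v_m$. Then $(q_m,v_m,w_m)$ solves the closed loop with $\psi=0$. Passing to the limit in Eq. (8) gives

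$$\int_0^{t_f}|\mathcal Ky|_{p,*}^2\le N^2\int_0^{t_f}|y|_p^2.\tag{10}$$

For $r\ne0$, let $u_r$ be the response to the ramp $y=tr$, and define

$$P(r)=\frac{\|r^Tu_r\|_{L_2(0,t_f)}}{\|t\|_{L_2(0,t_f)}}.$$

This number does not depend on $p$. Eq. (10) gives $P(r)\le N|r|_p^2$.

*Step 3: the disturbance bound.* Put

$$\psi_0=\left(\frac{r^Tu_r}{|r|_p^2}-1\right)M(p)r,\qquad f=u_r-\psi_0.$$

Then $r^Tf=|r|_p^2$, so *Lemma 1*(ii) gives $v_m\to tr$. With $\psi_m=\mathcal Kv_m-f$, the triple $(q_m,v_m,\psi_m)$ solves the closed loop with $w=0$. Continuity of the controller gives $\psi_m\to\psi_0$ in $L_2$. The limit of Eq. (8) is

$$|r|_p\|t\|_{L_2}\le D\left(\|r^Tu_r\|_{L_2}/|r|_p+|r|_p\sqrt{t_f}\right).$$

Combining this with Step 2 gives, for all $r,p,p'$,

$$\left(\frac1D-\frac{\sqrt3}{t_f}\right)|r|_p^2\le P(r)\le N|r|_{p'}^2.\tag{11}$$

*Step 4: conclusions.* Letting $t_f\to\infty$ gives $J\ge\kappa_0$. With Step 1, this proves (c).

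A decentralized odd controller has $P(\Sigma r)=P(r)$, which proves (d).

For an LTI controller, Eq. (10) says that $K$ has finite $L_2$ gain, so it is stable. Then $u_r=-tK(0)r+O(1)$, and $P(r)\to|r^TK(0)r|$. Thus

$$|r|_p^2/D\le|r^TK(0)r|\le N|r|_{p'}^2.$$

The quadratic form has no zero on the unit sphere, which is connected. It is therefore definite, and $\kappa(A)\le DN$. Together with Step 1, this proves (a) and (b). Q.E.D.

**Remark 1:** In this criterion, the rule $M_n\ge M(q)$ of [1] only fixes the scale of $M_n$. The bandwidth moves the design along the curve $DN=\kappa(M_n)$, and the shape of $M_n$ selects the curve.

**Remark 2:** The matrix $A$ inherits every symmetric zero pattern of $K$. The DOb is therefore also optimal among LTI controllers with any prescribed symmetric coupling pattern. By *Property 3*, nonlinear controllers can improve on $\kappa^*$ by at most a factor $n$.

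**Remark 3:** Excluding access to the posture is essential. The model-based law $u=-gM(q)y$ has $J\le1$, by the argument of Step 1.

### B. The Optimal Nominal Inertia Matrix of Planar Arms

Call a planar arm *slender* if $c_k$ is real, $0<c_k\le l_k$ and $I_k\le m_kc_k(l_k-c_k)$ for all $k$. Uniform rods and point masses at the link tips are examples. Call it *direct-drive* if $R=0$. Let $S=\mathrm{diag}((-1)^k)$.

**Theorem 2:** (a) Every planar arm has $\kappa^*=\kappa_0$. This value is the least $\kappa\ge1$ for which real diagonal matrices $B=\mathrm{diag}(b_k)$ and $B'$ exist with

$$B\le H,\qquad B'\le(\kappa-1)R,\qquad H\le\kappa B+B'.\tag{12}$$

An optimal nominal inertia matrix is

$$(M_n)_{ik}=\kappa^*\Big(R_i\delta_{ik}+\sum_{h\ge\max(i,k)}b_h\Big).\tag{13}$$

(b) A slender direct-drive arm has $\kappa_1=\kappa^*$, and this is the largest eigenvalue of $(SHS)^{-1}H$. Its eigenvector $x$ can be taken positive. The optimal matrix normalized by Eq. (6) is unique:

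$$M_n=L^T\,\mathrm{diag}\big((Hx)_k/x_k\big)\,L.\tag{14}$$

*Proof:* The quantities $\kappa_1,\kappa_0,\kappa^*$ can be computed in absolute angles.

(a) If Eq. (12) holds, then

$$x^T(B+R)x\le E(\zeta)+x^TRx\le\kappa\,x^T(B+R)x.$$

Thus $B+R>0$ and $\kappa(B+R)\le\kappa$. It suffices to solve Eq. (12) with $\kappa=\kappa_0$.

For $a\in[0,\infty)^n$, let $h_+(a)$ and $h_-(a)$ be the maximum and minimum of $E(\zeta)$ subject to $|\zeta_k|^2=a_k$. Both are continuous and positively homogeneous. We first show that $h_+$ is concave and $h_-$ is convex.

Given $\zeta'$ and $\zeta''$, form the $\mathbb C^2$-valued chain $\xi_k=(\zeta'_k,\zeta''_k)$, with partial sums $\hat\eta_k=\sum_{i\le k}l_i\xi_i$. Its energy in Eq. (3) is $E(\zeta')+E(\zeta'')$. Construct a scalar chain recursively, so that

$$|\zeta_k|=|\xi_k|,\qquad\mathrm{Re}(\bar\eta_{k-1}\zeta_k)=\mathrm{Re}\langle\hat\eta_{k-1},\xi_k\rangle.$$

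The Cauchy–Schwarz inequality makes this possible, and the construction maintains $|\eta_k|=|\hat\eta_k|$. The sign of $\mathrm{Im}(\bar\eta_{k-1}\zeta_k)$ is free, and its modulus is at least $|\mathrm{Im}\langle\hat\eta_{k-1},\xi_k\rangle|$.

The $k$th energy terms of the two chains differ only through this imaginary part, which enters linearly. The signs can thus be chosen so that no term decreases, or so that no term increases. Hence $h_+$ is superadditive and $h_-$ is subadditive, as required.

The function $h_R(a)=\sum_kR_k(\sqrt{a_k}-\sqrt{a_{k-1}})^2$, with $a_0=0$, is convex and homogeneous. It satisfies $h_R(x_1^2,\dots,x_n^2)\le x^TRx$, with equality for $x\ge0$. Applying the definition of $\kappa_0$ to $x_k=\sqrt{a_k}$ gives

$$h_+-(\kappa_0-1)h_R\le\kappa_0h_-.$$

The left side is concave and the right side is convex. By separation and homogeneity, a linear function $\kappa_0b^Ta$ lies between them. A second separation gives $b'$ with

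$$h_+-\kappa_0b^Ta\le b'^Ta\le(\kappa_0-1)h_R.$$

These inequalities imply Eq. (12) with $B'=\mathrm{diag}(b'_k)$. Eq. (13) is $\kappa^*L^T(B+R)L$.

(b) The energy can be written as

$$E(\zeta)=\sum_km_k\Big[\Big(1-\frac{c_k}{l_k}\Big)|\eta_{k-1}|^2+\frac{c_k}{l_k}|\eta_k|^2\Big]-\sum_k\big(m_kc_k(l_k-c_k)-I_k\big)|\zeta_k|^2.$$

Choose $\zeta^\pm$ with $|\zeta_k^+|=|\zeta_k^-|$ and $E(\zeta^+)=\kappa_0E(\zeta^-)$. Put

$$x_k=(|\eta_k^-|+|\eta_{k-1}^-|)/l_k\ge|\zeta_k^-|.$$

The chain $Sx$ has the same $|\eta_k|$ as $\zeta^-$, so slenderness gives $E(Sx)\le E(\zeta^-)$. Positivity of the entries of $H$ gives $E(x)\ge E(\zeta^+)$.

The matrices $H$ and $SHS$ are the inertias of the straight and folded postures. Hence $x^THx=\kappa_0x^TSHSx$, and $x$ is a top eigenvector of $(SHS)^{-1}H$. Along the postures $\theta_k=(-1)^k\varphi$, $0\le\varphi\le\pi/2$, the inertia is affine in $\cos2\varphi$ and runs from $H$ to $SHS$. Thus $\kappa_1=\kappa_0$.

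Let $A$ be optimal and normalized by Eq. (6), and let $\Sigma$ be a sign matrix. Both $\Sigma H\Sigma$ and $\Sigma SHS\Sigma$ are inertias of the arm, so

$$x^THx\le(\Sigma x)^TA\Sigma x\le\kappa^*x^TSHSx=x^THx.$$

Since $A-\Sigma H\Sigma\ge0$, it follows that $A\Sigma x=\Sigma Hx$. By (a), some optimal $A$ is diagonal, and $Ax=Hx$ then forces $x>0$. The vectors $\Sigma x$ therefore span $\mathbb R^n$, which determines every optimal $A$ and proves Eq. (14).

Finally, every top eigenvector satisfies $Ax=Hx$ by the same argument. Perron's theorem for the positive matrix $A^{-1}H$ shows that it is unique up to scale. Q.E.D.

**Remark 4:** For a planar arm satisfying (H), the DOb (5) with Eq. (13) is optimal among all controllers of Section III-B. For a slender direct-drive arm, every non-diagonal entry of the optimal matrix is positive.

### C. The Robot at Rest

Let an LTI controller internally stabilize $M\dot v=u-\psi$ for every constant $M\in\mathcal M$. Put $\hat G_M=M^{1/2}(sM+K)^{-1}M^{1/2}$. For constant postures, the gains in Eq. (8) are

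$$D_0=\sup_M\|\hat G_M\|_\infty,\qquad N_0=\sup_M\|s(I-s\hat G_M)\|_\infty.$$

Let $J_0=D_0N_0$. This subsection does not use (H), and $\mathcal M$ may be any compact set of positive definite matrices.

**Theorem 3:** (a) The DOb (7) has $J_0\le(1+2/\sqrt3)\sqrt{\kappa(M_n)}$.

(b) Every stabilizing LTI controller has

$$J_0\ge\max\left\{\frac14,\ \frac{\kappa_1-1}{2\sqrt{\kappa_1}}-1\right\}.$$

(c) If $K$ is also symmetric and positive real, then $J_0\ge\sqrt{\kappa^*}/4$.

*Proof:* (a) Scale time so that $g=1$. The loop splits into modes with relative inertia $\mu\in[\varepsilon^2,1]$. Their two transfer functions are $\mu(s+1)/d(s)$ and $s(\varepsilon s+1)/d(s)$, where

$$d(s)=\mu s^2+(\mu+\varepsilon)s+1.$$

Let $F(\nu,\xi)=(1+\xi)/((\nu-\xi)^2+\xi)$. Replacing $\mu+\varepsilon$ by $\mu$ and by $\varepsilon$, respectively, bounds their squared moduli by

$$F(1/\mu,\omega^2)\qquad\text{and}\qquad\varepsilon^{-2}F\big(\mu/\varepsilon^2,(\varepsilon\omega)^{-2}\big).$$

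For $\nu\ge1$, we have $F\le2$ if $\xi\ge1$, and $F\le F(1,\xi)\le1+2/\sqrt3$ if $\xi\le1$. This proves (a).

(b) The inequality $1\le D_0\omega+N_0/\omega$ holds for all $\omega>0$, so $J_0\ge1/4$.

A constant congruence preserves both gains. We may therefore assume that the segment attaining $\kappa_1$ is $M_t=I-t\Delta$, $|t|\le1$, where

$$\|\Delta\|=\delta=\frac{\kappa_1-1}{\kappa_1+1},\qquad\Delta r=\delta r,\qquad\|r\|=1.$$

Let $G_t=(sM_t+K)^{-1}$. Then

$$(I-stG_0\Delta)(I+stG_t\Delta)=I.\tag{15}$$

Put $X=\delta/\sqrt{1-\delta^2}=(\kappa_1-1)/(2\sqrt{\kappa_1})$, and assume $X>1$. Let $\beta=1-1/X$, $a=\beta/D_0$ and $h(s)=\sqrt{s^2+a^2}$, with the principal branch in the right half-plane. On the imaginary axis,

- $h\in[0,a]$ if $|\omega|\le a$;
- $h=j\omega t(\omega)$, with $t(\omega)\in[0,1)$, if $|\omega|\ge a$.

For $0\le\alpha\le1$, consider $E_\alpha=I-\alpha hG_0\Delta$. It is invertible on the low band because $aD_0<1$, on the high band by Eq. (15), and at infinity, where it equals $I-\alpha\Delta$. Since $E_0=I$, the argument principle shows that $E_1$ is invertible in the closed right half-plane. Hence

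$$f(s)=s\left[1-(s-\delta h)\,r^TE_1^{-1}G_0r\right]$$

is analytic in the open half-plane and continuous up to the axis. It is bounded, because the bracket is $O(1/s)$.

On the high band, $E_1^{-1}G_0=G_{t(\omega)}$. Thus $f=r^Ts(I-s\hat G_{M_t})r$ and $|f|\le N_0$.

On the low band, write $|\omega|=a\sin\varphi$. Then $|s-\delta h|\le a$ and $\|E_1^{-1}G_0\|\le D_0/(1-\beta\cos\varphi)$, so

$$|f|\le a+\frac{a\beta\sin\varphi}{1-\beta\cos\varphi}\le a+\frac{a\beta}{\sqrt{1-\beta^2}}=a+\frac{a(X-1)}{\sqrt{2X-1}}<aX.$$

At $s=aX$ we have $s=\delta h$, and hence $f(aX)=aX$. The maximum principle forces $N_0\ge aX$. Therefore $J_0\ge\beta X=X-1$.

(c) The bounds defining $D_0$ and $N_0$ extend to real $\sigma>0$. Every eigenvalue $\lambda\ge0$ of $M^{-1}K(\sigma)$ thus satisfies

$$\frac1{\sigma+\lambda}\le D_0,\qquad\frac{\sigma\lambda}{\sigma+\lambda}\le N_0.$$

Take $\sigma_1=1/(2D_0)$ and $\sigma_2=2N_0\ge\sigma_1$. For each real $x$, the Herglotz representation of $x^TK(s)x$ shows that $\sigma x^TK(\sigma)x$ is nondecreasing. Hence, for all $M\in\mathcal M$,

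$$\frac{M}{4D_0^2}\le\sigma_1K(\sigma_1)\le\sigma_2K(\sigma_2)\le4N_0^2M.$$

It follows that $\kappa^*\le16J_0^2$. Q.E.D.

The effect of sampling is considered next. A *digital position controller* is a finite-dimensional causal LTI system that reads $q$ and $\dot q$ with period $T$ and drives $M\ddot q=\tau-\psi$ through a zero-order hold. For every $M\in\mathcal M$, it must be stabilizing and give zero steady-state position error under constant $\psi$.

**Theorem 4:** If all closed-loop poles of a digital position controller lie in $|z|\le\rho<1$ for all $M\in\mathcal M$, then

$$\rho^3\ge\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1}.$$

Conversely, for any $M_n$ with $\kappa=\kappa(M_n)>1$, a scalar controller multiplied by $M_n$ attains $\rho^3=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In particular, an optimal $M_n$ gives the best possible rate whenever $\kappa_1=\kappa^*>1$.

*Proof:* Assume $\rho>0$ without loss of generality. Put $\mathcal B(z)=\rho(z-1)/(z-\rho^2)$. Then $|\mathcal B|=1$ exactly on $|z|=\rho$, and $\mathcal B(\infty)=\rho$.

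Use the segment $M_t$ of the preceding proof. The transfer matrix from $-\psi$ to $\ddot q$ is $Y_t=(M_t+Z(z))^{-1}$, where $Z$ is strictly proper and independent of $t$. It is analytic for $|z|>\rho$, and $Y_0(\infty)=I$. The map from $\ddot q$ to $q$ has a double pole at $z=1$, so zero steady-state error gives $Y_0=O((z-1)^3)$.

As in Eq. (15), $I-tY_0\Delta$ is invertible for $|t|\le1$. The eigenvalues of $Y_0\Delta$ therefore avoid $(-\infty,-1]\cup[1,\infty)$. The function

$$\phi(x)=\frac{x}{1+\sqrt{1-x^2}}$$

maps the complement of this set into the unit disc. Thus $W=\phi(Y_0\Delta)$ is analytic, has spectral radius below one, and has a zero of order at least three at $z=1$.

Apply the maximum principle to $\mathrm{tr}\,(W/\mathcal B^3)^m$ for even $m$, and evaluate at infinity. This gives $(\phi(\delta)/\rho^3)^m\le n$. Letting $m\to\infty$ proves the bound, since $\phi(\delta)=(\sqrt{\kappa_1}-1)/(\sqrt{\kappa_1}+1)$.

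For the converse, take the stated $\rho$ and set

$$\Lambda=\frac{1-1/\kappa}{4}(\mathcal B^3+\mathcal B^{-3})-\frac{1+1/\kappa}{2}.$$

Then $\Lambda(\infty)=0$, so the following controller is proper:

$$\tau=-\frac{(z-1)^2\Lambda(z)}{T^2z}\,M_n\Big(e+\frac T2\dot e\Big).$$

It has a pole at $z=1$, which removes the steady-state error. The map from $\ddot q$ to $q+T\dot q/2$ is $T^2z/(z-1)^2$. A mode with relative inertia $\mu\in[1/\kappa,1]$ therefore has characteristic polynomial

$$z(z-1)^3(z-\rho^2)^3(\mu+\Lambda).$$

Its nonzero roots satisfy $\mathcal B^3+\mathcal B^{-3}\in[-2,2]$, and hence $|z|=\rho$. Q.E.D.

**Remark 5:** This controller is an ABC with a deadbeat PD outer loop and the stable DOb filter $Q(z)=1-z^2/((z-1)^2(1+\Lambda))$.

### D. Stability of the Complete Loop

In the complete loop, $\psi$ depends on the state. The next result accounts for this dependence by a standard high-gain argument (compare [4]).

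**Theorem 5:** Let $w=0$, and let $\tau^d$, $\dot q^{ref}$ and $\ddot q^{ref}$ be bounded. Use the DOb (5) or (7). For every bounded set of initial states, there are $g_0$ and $c$ such that, for $g\ge g_0$, the errors are bounded and $\limsup_{t\to\infty}\|e\|\le c/g$.

*Proof:* Write

$$u=-gM_n(\varepsilon v+(1-\varepsilon)\chi),\qquad\dot\chi=g(v-\chi),$$

with $\varepsilon=1$ for Eq. (5). Let $V=\frac12|v|_q^2+\frac12(1-\varepsilon)\chi^TM_n\chi$. *Property 2* and Eq. (6) give

$$\dot V\le-2g\varepsilon V+\sqrt{2V}\,|\psi|_{q,*}.$$

Let $V_0$ bound the initial values of $V$. The relation $\dot e+K_De+K_P\int e=v$ is a stable filter independent of $g$. As long as $V\le V_0+1$, it bounds $e$, $\dot q$, $\dot q^{des}$ and $\ddot q^{des}$. Thus $|\psi|_{q,*}\le\Psi$, with $\Psi$ independent of $g$.

For large $g$, we have $\dot V<0$ at $V=V_0+1$, so this bound persists. Then $\limsup\sqrt{2V}\le\Psi/(g\varepsilon)$, and the stable filter transfers the estimate to $e$. Q.E.D.

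## V. DESIGN EXAMPLES

### A. The Uniform Pendulum

Take $n$ unit links with unit masses at their tips and no rotors. This arm is slender and satisfies (H). The matrix $H^{-1}$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and neighboring entries $-1$.

Let $A=\mathrm{diag}(2,1,\dots,1)$. The eigenvectors of $AH^{-1}$ have entries $\cos((k-1)\alpha)$, where $\alpha=(2i-1)\pi/(2n)$ and $1\le i\le n$. Its eigenvalues are $4\sin^2(\alpha/2)$. Hence $\kappa(A)\le\cot^2(\pi/4n)$.

The matrix $S$ exchanges the two extreme eigenvectors, so $\kappa_0\ge\cot^2(\pi/4n)$. Therefore

$$\kappa^*=\cot^2\frac{\pi}{4n},\qquad(M_n)_{ik}\propto n+1-\max(i,k)+\delta_{i1}\delta_{k1}.$$

For decentralized control, consider the straight posture. The joint velocity $(1,3,4,4,\dots)$ gives $\eta_k=k^2+(k-1)^2$ and $E=n(4n^4+1)/5$. Alternating its signs gives $|\eta_k|=1$ and $E=n$. Hence $\kappa_\pm\ge(4n^4+1)/5$.

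By *Theorem 1*, non-diagonal terms improve $J$ over every decentralized odd controller by a factor that is asymptotically at least $\pi^2n^2/20$. Table I evaluates these formulas.

TABLE I. LIMITS FOR THE UNIFORM PENDULUM

| $n$ | Decentralized odd controllers | Optimal $J$ | Optimal LTI $J_0$ | Optimal pole radius |
|---|---|---|---|---|
| 3 | $J\ge65$ | 13.9 | 0.73 to 8.05 | 0.83 |
| 6 | $J\ge1037$ | 57.7 | 2.73 to 16.4 | 0.92 |
| 10 | $J\ge8000$ | 161.4 | 5.31 to 27.4 | 0.95 |

### B. Other Arms with Matching Bounds at Rest

The bounds of *Theorem 3* agree up to an absolute constant, and those of *Theorem 4* agree exactly, whenever $\kappa_1=\kappa^*$. Besides slender direct-drive planar arms, this covers two common structures.

For every two-link planar arm, including those with rotors, $M(q)$ is affine in one cosine. Thus $\mathcal M$ is a segment, and *Theorem 2*(a) gives $\kappa_1=\kappa^*$.

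Next, mount a slender direct-drive chain, with its mass on the link axes, on a vertical yaw axis through its first joint. Let the base have inertia $I_0>0$, and measure $\theta$ from the horizontal. The inertia matrix is block diagonal, with yaw entry

$$I_0+\sum_{i,k}H_{ik}\cos\theta_i\cos\theta_k.$$

Along $\theta_k=(-1)^k\varphi$, this entry is affine in $\cos2\varphi$ and covers its whole range. Hence $\kappa_1=\kappa^*$ is the larger of the planar value and $1+\sum_{i,k}H_{ik}/I_0$.

For a general spatial arm, *Theorem 3*(c) still applies. If the controller must work on the convex hull of the inertia matrices, then $\kappa_1=\kappa_0\ge\kappa^*/n$ for that set.

## VI. CONCLUSION

This paper has solved the nominal inertia design problem of [1] for the product of the inner-loop disturbance and noise gains. Over arbitrary motions and under (H), the first-order DOb with a matrix minimizing $\kappa(M_n)$ is optimal among all LTI controllers. For planar arms, it is also optimal among the nonlinear controllers of Section III-B, and Eq. (13) gives the matrix. The benefit of non-diagonal terms can grow without bound with the number of links.

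Three questions are not settled here. The optimal trade-off under a finite speed limit is unknown. The equality $\kappa_0=\kappa^*$ has not been established for general spatial arms. Finally, for arms with $\kappa_1<\kappa^*$, the bounds at rest leave a gap for sampled controllers and for controllers that are not symmetric and positive real.
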